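# Gradient explanations of deep, wide random networks can be forged in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that a small change of the input can turn a gradient explanation into a map of the attacker's choice while the network's output stays the same. Finding such an input means solving about as many nonlinear equations as there are pixels. We prove that this can be done in polynomial time for bias-free random relu networks of fixed, sufficiently large depth $L$, whose width is a sufficiently large polynomial in the input dimension $d$. For any given input, with high probability, a deterministic algorithm reaches every target that is orthogonal to the input and whose norm is at most a fixed fraction of the typical gradient norm. The perturbation has relative size $O(1/L)$, and the errors in the explanation and in all outputs are below any prescribed inverse power of $d$. The attack succeeds because its loss has many directions of negative curvature. It also forges normalized explanations of a smoothed network, at a cost proportional to the smoothing scale plus $1/L$. A version for most inputs survives any training of the last layer that moves its weights by at most a small multiple of $d/L$.

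## 1 Introduction

Dombrowski et al. [1] made an image classifier display a sentence of their choosing in its explanation map. They minimized a loss with two terms, one for the distance to the target map and one for the change in output. To obtain useful derivatives, they replaced relu by softplus and sharpened it during the optimization.

Their theory bounds how much an explanation *can* change, in terms of the curvature of the network's level sets. It does not say why the attack succeeds. Prescribing a gradient imposes $d$ equations on $d$ unknowns, and preserving the output imposes more. For a relu network, the gradient is moreover piecewise constant. Even if solutions exist, finding one could be intractable, in which case they would pose little threat.

We show that for deep random networks they can be found efficiently, by a second-order relative of the original attack. Our contributions, all for the model of Section 2, are the following:

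- We give a polynomial-time algorithm that reaches a whole ball of target maps. It preserves all outputs to inverse-polynomial accuracy and changes the input by $O(1/L)$ (Theorem 1).
- We identify the geometric reason. Whenever the normalized loss lies between two small constants, it curves downwards on a subspace of dimension proportional to $d$. This holds at every scale of smoothing that the attack visits (Theorem 2).
- We examine versions of the two remedies considered in [1]. For a network smoothed at scale $\sigma$, a perturbation of size $O(\sigma+1/L)$ forges normalized explanations to any fixed accuracy (Theorem 3). Training the last layer within a distance of order $d/L$ shifts the ball of reachable maps but, for most inputs, does not shrink it (Theorem 4).

### 1.1 Related work

Attacks on explanations were demonstrated in [1, 2, 3]. A recent survey [4] records the phenomenon on the basis of such constructions and does not supply a proof. The bounds in [1, 5] limit the change of an explanation from above. Anders et al. [6] prove that arbitrary explanations can be produced by replacing the *model*. We know of no earlier proof that an efficient attack on the input reaches a prescribed gradient map of a deep network.

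Adversarial examples for the *output* of random networks are constructed in [7, 8, 9]. These attacks act on a scale at which the network is nearly linear, so its gradient hardly changes. Balduzzi et al. [10] showed that depth decorrelates gradients, which does not provide a way to steer them.

Our optimization scheme comes from spin glass theory. Subag [11] introduced the idea of moving outwards through a ball along eigenvectors of the Hessian. Montanari and Subag [12] applied it to the squared residual of a system of independent smooth Gaussian equations, and their Hessian descent is the closest precursor of our method. Our equations are the partial derivatives of a single function, they outnumber the unknowns, and they are not smooth. We also use the relu kernel [13], its composition across layers [14], its angle recursion [15], and the propagation of Gaussian noise through activations [16].

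## 2 Manipulating explanations

Inputs are unit vectors $x\in\mathbb R^d$. The network $g:\mathbb R^d\to\mathbb R^K$ has $L$ hidden layers of width $n$:
$$
u_0(x)=x,\qquad u_l(x)=\sqrt{2/n}\;\mathrm{relu}\big(W_lu_{l-1}(x)\big),\qquad g(x)=Au_L(x).
$$
The matrices $W_1,\dots,W_L$ and $A^0$ have independent standard Gaussian entries. Unless stated otherwise, $A=A^0$.

We use the convention $\mathrm{relu}'(0)=0$. Homogeneity gives $\langle x,\nabla g_k(x)\rangle=g_k(x)$, so one component of the gradient is determined by the output. We take the remaining components as the explanation for class $k$:
$$
h(x)=P_x\nabla g_k(x),\qquad P_x=\text{orthogonal projection onto }x^\perp .
$$
Its typical norm is $\sqrt d$. Given $x$ and a target $h^t$, we look for a unit vector $x_{adv}$ near $x$ with $g(x_{adv})\approx g(x)$ and $h(x_{adv})\approx h^t$.

**Standing assumptions:** The depth $L$, the number of classes $K$ and an accuracy exponent $m\ge1$ are fixed. We set
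$$
a=8(m+7),\qquad \omega=d^{-m-1}.
$$
The integer $b=b(L,K,m)$ is sufficiently large, and
$$
d^b\le n\le e^d .
$$
"With high probability" means with probability tending to one as $d\to\infty$, uniformly in $n$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Manipulation method

**Smoothing:** For standard Gaussians $X,Y$ with correlation $q$, one has [13]
$$
2\,\mathbb E[\mathrm{relu}(X)\,\mathrm{relu}(Y)]=f(q):=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)}{\pi}.
$$
Let $\kappa_l$ be the $l$-fold composition of $f$, and let $\kappa=\kappa_L$. For a standard Gaussian $\zeta$, put
$$
\mathrm{relu}_\tau(t)=\mathbb E\,\mathrm{relu}(t+\sqrt\tau\,\zeta).
$$
This is the Gaussian counterpart of $\mathrm{softplus}_\beta$, with $\sqrt\tau$ in the role of $1/\beta$.

For $z$ in the unit ball, we define a smoothed network with the same weights:
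$$
\tilde u_0(z)=z,\qquad \tilde u_l(z)=\sqrt{2/n}\;\mathrm{relu}_{\tau_l(z)}\big(W_l\tilde u_{l-1}(z)\big),\qquad \tilde g(z)=A\tilde u_L(z),
$$
where $\tau_l(z)=1-\kappa_{l-1}(\|z\|^2)$. It is smooth inside the ball and equals $g$ on the sphere. Moving outwards therefore corresponds to the $\beta$-growth of [1]. We split its gradient into
$$
e(z)=P_z\nabla\tilde g_k(z),\qquad \mu(z)=\langle z,\nabla\tilde g_k(z)\rangle .
$$

**Loss:** For a smoothing level $s\in(0,1)$, let $\nu(s)=\sqrt{d\,\kappa''(1-s)}$. Given a target map $\bar h$ and a target output $\bar y$, define
$$
\mathcal L_{s,\bar h,\bar y}(z)=\frac1{\nu(s)^2}\left(\frac{\|e(z)-\bar h\|^2}{s}+\frac{\|\tilde g(z)-\bar y\|^2}{\omega^2s^2}+\mu(z)^2\right). \tag{1}
$$
The first two terms are those of [1], with particular weights. Section 3 explains the third.

**Algorithm:** The input consists of $x$, a map $h^t\perp x$ and a desired output $y$. The parameters are a scale $\rho\ge 1/L$, an initial level $s_0\ge2\rho^2$ and a final level $s_I\le\rho^2$. There are $I=d^b$ iterations, and $\delta>0$ is defined by $s_I=(1-\delta^2)^Is_0$.

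Start at $z_0=\sqrt{1-s_0}\,x$. Set $s_i=(1-\delta^2)^is_0$ and $\vartheta_i=\min\{1,\max\{0,2-s_i/\rho^2\}\}$. The targets are introduced gradually:
$$
h_i=(1-\vartheta_i)\,e(z_0)+\vartheta_ih^t,\qquad y_i=(1-\vartheta_i)\,\tilde g(z_0)+\vartheta_iy .
$$
Write $\mathcal L_i=\mathcal L_{s_i,h_i,y_i}$. For $i=0,\dots,I-1$:

1. Among the unit vectors orthogonal to $x$, $z_i$, $e(z_0)$ and $h^t$, find a minimizer $v_i$ of $\langle v,\nabla^2\mathcal L_i(z_i)v\rangle$.
2. Choose its sign so that $\langle\nabla\mathcal L_i(z_i),v_i\rangle\le0$.
3. Set $z_{i+1}=z_i+\delta\sqrt{s_i}\,v_i$.

Return $x_{adv}=z_I/\|z_I\|$.

Each iteration requires derivatives of $\tilde g$ up to order three and one eigenvector. The running time is thus polynomial in $d$ and $n$. We work in exact arithmetic, with eigenvectors, elementary functions and the Gaussian distribution function as primitives.

Orthogonality gives $\|z_i\|^2=1-s_i$ and $\langle z_i,x\rangle=\sqrt{1-s_0}$. Consequently,
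$$
\|x_{adv}-x\|\le\sqrt{2s_0}. \tag{2}
$$

### 2.2 Guarantee

**Theorem 1.** *There are absolute constants $\lambda,C,L_0>0$ with the following property under the standing assumptions. Let $L\ge L_0$ and fix a unit vector $x$. With high probability, for every class $k$ and every $h^t\perp x$ with $\|h^t\|\le\lambda\sqrt d$, the algorithm returns a unit vector satisfying*
$$
\|x_{adv}-x\|\le \frac CL,\qquad \|g(x_{adv})-g(x)\|\le d^{-m},\qquad \|h(x_{adv})-h^t\|\le d^{-m}. \tag{3}
$$
*The parameters are $y=g(x)$, $\rho=1/L$, $s_I=d^{-a}$, and $s_0$ equal to an absolute multiple of $L^{-2}$.*

The target may be chosen after seeing the weights. Higher accuracy requires more width and more iterations, but no larger perturbation.

The restriction on the norm disappears when maps are normalized, as they are in [1]. For any unit vector $u\perp x$, the choice $h^t=\lambda\sqrt d\,u$ gives
$$
\left\|\frac{\nabla g_k(x_{adv})}{\|\nabla g_k(x_{adv})\|}-u\right\|\le\frac{2\,(|g_k(x)|+2)}{\lambda\sqrt d}.
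$$
If only absolute values are displayed, orthogonality to $x$ is also a mild restriction. Given a non-negative map of unit norm, choose the signs of its pixels one at a time, always opposing the running inner product with $x$. The final inner product is at most $\|x\|_\infty$ in absolute value. Every such heatmap is therefore reached with an additional error of at most $2\|x\|_\infty$.

## 3 Theoretical considerations

We first describe the mechanism informally. Suppose that the explanation misses its target by a residual $r$. In suitable units, half the second derivative of $\|r\|^2$ in a direction $v$ is
$$
\|Hv\|^2+\nabla^3\tilde g_k[r,v,v],
$$
where $H$ is the Hessian of the network. The first term is never negative, but it is $O(p^2)$ on the eigenvectors of $H$ with eigenvalues of order $p$. These span a space of dimension about $pd$. On that space, the second term is an independent random quadratic form, with many eigenvalues of order $-\sqrt p\,\|r\|$. It dominates as soon as $\|r\|\gg p^{3/2}$.

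The attack can therefore advance along the directions in which the network curves *least*. The curvature of the sphere shifts $H$ by a multiple of $\mu$, which could remove these directions. The last term of (1) prevents this.

For the precise statement, write the loss at a point $z$ as $\ell=\|r\|^2+\|o\|^2+\xi^2$, where
$$
r=\frac{e(z)-\bar h}{\sqrt s\,\nu(s)},\qquad o=\frac{\tilde g(z)-\bar y}{\omega s\,\nu(s)},\qquad \xi=\frac{\mu(z)}{\nu(s)} .
$$
For $p\ge\omega^2$, put
$$
X=\sqrt p\,(\|r\|+|\xi|)+\frac p\omega\|o\|\ \ge\ \sqrt{p\,\ell}. \tag{4}
$$

**Theorem 2.** *There are absolute constants $s_*,c_0,C_0>0$ with the following property under the standing assumptions. Fix $p\in(0,1/16]$. With high probability, the statement below holds simultaneously for all classes $k$, all last layers with $\|A-A^0\|_F\le p^{3/2}d/130$, all $z$ with $s=1-\|z\|^2\in[d^{-a},s_*]$, all $\bar h\perp z$ and all $\bar y$.*

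*If $\mathcal L_{s,\bar h,\bar y}(z)\le p^2$, then $z^\perp$ contains a subspace of dimension at least $pd/100$ whose unit vectors satisfy*
$$
\frac s2\,\big\langle v,\nabla^2\mathcal L_{s,\bar h,\bar y}(z)\,v\big\rangle\le C_0p^2-c_0X. \tag{5}
$$

By (4), the curvature is negative once the loss exceeds a constant times $p^3$. The algorithm can thus keep the loss below a constant throughout.

A bounded loss is enough because the units in (1) shrink. We will see that $\kappa''(1-s)\asymp L/\sqrt s$ for $s\le L^{-2}$, so the error in the explanation is $O(\sqrt{dL}\,s^{1/4})$. The kink of the relu is essential here. It makes $s\kappa'''(1-s)$ comparable to $\kappa''(1-s)$ however small $s$ is, so the third derivative remains strong enough to correct the residual at every scale.

## 4 Robust explanations

**Smoothing:** For $\sigma\in(0,1)$, define
$$
g^\sigma(x)=\tilde g\big(\sqrt{1-\sigma^2}\,x\big),\qquad h^\sigma(x)=e\big(\sqrt{1-\sigma^2}\,x\big).
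$$
On unit inputs, $g^\sigma$ is the original network with a rescaled input and a fixed smoothing of each layer. The map $h^\sigma$ is a constant multiple of its explanation. This is a Gaussian, layer-dependent version of $\beta$-smoothing, with $\beta\asymp1/\sigma$ in the first layer.

**Theorem 3.** *Under the standing assumptions, fix $\eta,\sigma\in(0,1)$ such that $\rho=\max\{\sigma,1/L\}\le c\,\eta^{1/3}$, and fix a unit vector $x$. With high probability, for every class and every unit vector $u\perp x$, the algorithm with suitable parameters returns $x_{adv}$ with*
$$
\|x_{adv}-x\|\le C\eta^{-1/3}\rho,\qquad \|g^\sigma(x_{adv})-g^\sigma(x)\|\le d^{-m},\qquad \left\|\frac{h^\sigma(x_{adv})}{\|h^\sigma(x_{adv})\|}-u\right\|\le\eta .
$$

The bound in [1] protects explanations over distances proportional to $1/\beta$. Theorem 3 is a counterpart for deep networks: at a constant multiple of the smoothing scale, an efficient attacker can choose the map. The outputs preserved here are those of the smoothed network. We make no claim about the unsmoothed outputs at this point.

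**Training:** For a last layer $A$, we call $b_k=\nabla\tilde g_k(0)$ the *linear trend* of class $k$. It is the gradient under maximal smoothing and does not depend on the input.

**Theorem 4.** *Under the standing assumptions, let $L\ge L_0$. With high probability, the following holds for every last layer with*
$$
\|A-A^0\|_F\le c\,d/L .
$$
*For at least $99\%$ of unit vectors $x$ under the uniform measure, for every class $k$, and for every $h^t\perp x$ with $\|h^t-P_xb_k\|\le\lambda\sqrt d$, the algorithm achieves (3).*

No assumption is made on how $A$ was obtained. In particular, the training objective may penalize unstable explanations. If $\|b_k\|\le\lambda\sqrt d/2$, every direction orthogonal to $x$ remains reachable. A larger trend moves the centre of the reachable ball and leaves the guaranteed radius unchanged.

To interpret the budget, consider fitting $N$ examples by the smallest change of $A$. If their features have a Gram matrix with least eigenvalue $\gamma_0$, and their initial errors are bounded, this change has squared norm $O(NK/\gamma_0)$. Theorem 4 then covers sample sizes up to order $\gamma_0d^2/(KL^2)$.

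## 5 Conclusion

In deep, wide random relu networks, targeted manipulation of gradient explanations is computationally easy. The loss has many descent directions at every scale, and gradually removing the smoothing turns a constant relative error into an arbitrarily small absolute one.

The results have clear limits. The hidden layers are fully connected and random, and the exponent of the required width grows with the depth. We have not optimized $\lambda$ or $L_0$. Our algorithm uses second derivatives of the loss, so the convergence of the first-order attack in [1] remains open. The same is true of trained convolutional networks and propagation-based explanations.

## A Proofs

Throughout, $d$ is sufficiently large. Constants implied by $O(\cdot)$ may depend on the fixed parameters, but not on $n$ or $b$. We choose $b$ last.

### A.1 The kernel

Since $f(0)=1/\pi$, $f'(0)=1/2$ and $f''(q)=1/(\pi\sqrt{1-q^2})$, all Taylor coefficients of $f$ are non-negative. Hence $\kappa(q)=\sum_{j\ge0}\pi_jq^j$ with $\pi_j\ge0$ and $\sum_j\pi_j=1$. For $q\in(0,1)$, let $D$ be the random integer with
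$$
\mathbb P(D=j)=\frac{j(j-1)\pi_jq^{j-2}}{\kappa''(q)} .
$$

**Lemma 1.** *Let $q=1-s$. For all $L\ge1$ and $s\in(0,1]$,*
$$
\kappa'(q)\asymp(1+L\sqrt s)^{-3},\qquad \kappa''(q)\asymp\frac{L}{\sqrt s}\,(1+L\sqrt s)^{-4}. \tag{6}
$$
*There is an absolute $s_*\in(0,1/2]$ such that, for $s\le s_*$,*
$$
s\,\kappa'''(q)\asymp\kappa''(q),\qquad s\,\mathbb ED\le C,\qquad s^2\operatorname{Var}D\ge c. \tag{7}
$$

**Proof:**

**Step 1:** Write $\kappa_l(q)=\cos\theta_l$ and $\theta=\theta_0\asymp\sqrt s$. Expanding $f$ gives
$$
\theta_{l+1}=\theta_l\Big(1-\frac{\theta_l}{3\pi}+O(\theta_l^2)\Big),
$$
with an absolute implied constant. Also, $0<\theta_{l+1}<\theta_l\le\pi/2$. By continuity, $1/\theta_{l+1}-1/\theta_l\asymp1$. Therefore $\theta_l\asymp\theta/(1+l\theta)$ and $\sum_l\theta_l^2\le C$.

The logarithms of $f'(\cos\theta_l)=1-\theta_l/\pi$ and of $(\theta_{l+1}/\theta_l)^3$ differ by at most $C\theta_l^2$. Multiplying over the layers yields $\kappa_l'(q)\asymp(1+l\theta)^{-3}$. The chain rule then gives
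$$
\kappa''(q)=\kappa'(q)\sum_{l<L}\kappa_l'(q)\frac{f''(\cos\theta_l)}{f'(\cos\theta_l)}\asymp\frac{\kappa'(q)}\theta\sum_{l<L}(1+l\theta)^{-2}\asymp\frac{\kappa'(q)\,L}{\theta\,(1+L\theta)} .
$$
This proves (6).

**Step 2:** For $M\ge1$ and $Ms\le1$, (6) implies
$$
cM^{-5/2}\le\frac{\kappa''(1-Ms)}{\kappa''(1-s)}\le CM^{-1/2}. \tag{8}
$$
Convexity of $\kappa''$ gives $\frac s2\kappa'''(q)\le\kappa''(1-s/2)\le C\kappa''(q)$. Next, choose an absolute $M$ for which the right side of (8) is at most $1/2$. Convexity gives $(M-1)s\,\kappa'''(q)\ge\kappa''(q)/2$.

It follows that $\bar D:=\mathbb E(D-2)=q\kappa'''(q)/\kappa''(q)\asymp1/s$. This proves the first two claims of (7).

**Step 3:** The ratio in (8) equals $\mathbb E\big[((1-Ms)/q)^{D-2}\big]$, which is at most $\mathbb E\,e^{-(M-1)s(D-2)}$. Hence
$$
\mathbb P(D-2<\bar D/2)\ge cM^{-5/2}-e^{-c(M-1)} .
$$
For a sufficiently large absolute $M$, the right side is a positive constant. Thus $\operatorname{Var}D\ge c\bar D^2$. We take $s_*$ small enough that $Ms_*\le1$ for both choices of $M$. ∎

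### A.2 Finite width

Let $\Omega=\{z:\|z\|^2\le1-d^{-a}\}$.

**Lemma 2.** *There is $\gamma=\gamma(L)>0$ such that the following hold with high probability.*

*(a) On the closed unit ball, $|\langle\tilde u_L(z),\tilde u_L(z')\rangle-\kappa(\langle z,z'\rangle)|\le n^{-\gamma}$. On $\Omega\times\Omega$, the same bound holds for all partial derivatives of this difference of order at most three in each argument.*

*(b) For all $A$ with $\|A-A^0\|_F\le d$, all partial derivatives of $\tilde g$ of order at most four are bounded by $d^{O(1)}$ on $\Omega$.*

*(c) For the same $A$, all $z$ with $\|z\|^2=1-d^{-a}$, and $x'=z/\|z\|$,*
$$
\|g(x')-\tilde g(z)\|+\|h(x')-e(z)\|\le d^{\,6-a/8}=d^{-m-1}.
$$

**Proof:**

**Step 1 (nets):** With high probability, all $W_l$ and $A^0$ have operator norm at most $3\sqrt n$. We work on this event.

Since $1/2\le f'\le1$ on $[0,1]$, we have $2^{-L}(1-\|z\|^2)\le\tau_l(z)\le1-\|z\|^2$. The function $\mathrm{relu}_\tau(t)$ is $1$-Lipschitz in $t$ and in $\sqrt\tau$. Induction over the layers gives
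$$
\|\tilde u_l(z)-\tilde u_l(z')\|=O(\|z-z'\|^{1/2}) \tag{9}
$$
on the closed ball.

Let $\Phi$ be the Gaussian distribution function. Then $\partial_t\mathrm{relu}_\tau=\Phi(t/\sqrt\tau)$ and $\partial_\tau\mathrm{relu}_\tau=\frac12\partial_t^2\mathrm{relu}_\tau$. Each derivative of fixed positive order is therefore $O(\tau^{-O(1)})$, uniformly in $t$. On $\Omega'=\{\|z\|^2\le1-d^{-a}/2\}$, the derivatives of $\tau_l$ of fixed order are $d^{O(1)}$. So those of $\tilde u_l$ are at most $n^{O(1)}$.

These bounds let us pass from a net of mesh $n^{-O(1)}$ to all points, or all pairs of points, with an additive error of $1/n$. Since $n\le e^d$, such nets have $e^{O(d^2)}$ elements. An estimate that fails at each point with probability at most $e^{-d^3}$ thus holds uniformly, also over all neurons. We always apply such estimates to one layer, conditionally on the layers below it. One of them is
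$$
|\langle w,y\rangle|\le d^2\|y\| \tag{10}
$$
for a fixed vector $y$ and a standard Gaussian vector $w$.

**Step 2 (derivatives):** Suppose that the partial derivatives of $\tilde u_{l-1}$ up to order seven have norm $d^{O(1)}$ on $\Omega'$. By (10), the same bound holds for those of each pre-activation in layer $l$. The chain rule and the factor $\sqrt{2/n}$ give it for $\tilde u_l$. Applying (10) to the rows of $A^0$, and Cauchy–Schwarz to those of $A-A^0$, proves (b).

**Step 3 (kernel):** Given the lower layers, $\langle\tilde u_l(z),\tilde u_l(z')\rangle$ is an average of $n$ independent sub-exponential variables. By Bernstein's inequality, it is within $n^{-1/4}$ of its mean, except with probability $2e^{-c\sqrt n}\le e^{-d^3}$.

This mean is a $\frac12$-Hölder function of the Gram matrix of $\tilde u_{l-1}(z)$ and $\tilde u_{l-1}(z')$. To see this, couple two Gaussian pairs through the square roots of their covariance matrices.

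Suppose that the Gram matrix is exactly the one given by $\kappa_{l-1}$. The independent noises in $\mathrm{relu}_\tau$ then raise both variances to one and leave the covariance unchanged. In that case the mean equals $\kappa_l(\langle z,z'\rangle)$.

The uniform errors consequently satisfy $\varepsilon_0=0$ and $\varepsilon_l\le C\sqrt{\varepsilon_{l-1}}+2n^{-1/4}$. All of them are at most $n^{-\gamma'}$ for some $\gamma'=\gamma'(L)>0$.

For derivatives of total order at most six, use difference quotients with step $\iota=n^{-\gamma'/7}$. For large $b$, they only involve points of $\Omega'$. By Step 2, the error is at most $64n^{-\gamma'}\iota^{-6}+d^{O(1)}\iota\le n^{-\gamma'/8}$. This proves (a).

**Step 4 (gates):** Let $s=d^{-a}$, and let $z,x'$ be as in (c). By (9), the pre-activations of a layer at $z$ and at $x'$ differ by $O(s)$ in mean square. At most a fraction $O(\sqrt s)$ of them differ by more than $s^{1/4}$.

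By Step 3, $\|u_{l-1}(x')\|\ge1/2$. The Gaussian density bound, Hoeffding's inequality and a net show that, for every $x'$, at most a fraction $O(s^{1/4})$ of the pre-activations have absolute value at most $2s^{1/4}$.

For every remaining neuron, the relu gate at $x'$ and the gate $\Phi(t/\sqrt{\tau_l})$ at $z$ differ by at most $\Phi(-s^{-1/4})\le\sqrt s$. Thus the diagonal gate matrices $G_l$ and $\tilde G_l$ satisfy
$$
\|G_l-\tilde G_l\|_F^2/n=O(s^{1/4}).
$$

**Step 5 (Jacobians):** Let $J_l$ be the Jacobian of $u_l$ at $x'$, and let $\tilde J_l$ be that of $\tilde u_l$ at $z$. We have $\|J_l\|=O(1)$. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $(2n+1)^d$ faces. As $x'$ varies, $J_l$ therefore takes at most $(2n+1)^{dl}=e^{O(d^2)}$ values. Applying (10) to all of them gives $\|W_lJ_{l-1}v\|_\infty=O(d^{5/2})$ for every unit vector $v$.

For $v\perp z$, the derivative of $\tau_l$ along $v$ vanishes. Hence
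$$
(\tilde J_l-J_l)v=\sqrt{2/n}\,\Big(\tilde G_lW_l(\tilde J_{l-1}-J_{l-1})v+(\tilde G_l-G_l)W_lJ_{l-1}v\Big).
$$
By induction, $\|(\tilde J_L-J_L)P_z\|=O(d^{5/2}s^{1/8})$.

Apply (10) to the rows of $A^0$ and the columns of $(\tilde J_L-J_L)P_z$, with a union bound over all values of $J_L$ and a net of points $z$. The contribution of $A-A^0$ is bounded by Cauchy–Schwarz. This gives $\|h(x')-e(z)\|=O(d^5s^{1/8})$. In the same way, (9) and (10) give $\|g(x')-\tilde g(z)\|=O(d^2\sqrt s)$. This proves (c). ∎

### A.3 Theorem 2

We call a centred Gaussian symmetric matrix $M$ on a subspace of $\mathbb R^d$ a *GOE matrix* if
$$
\operatorname{Cov}\big(M[v,v],M[v',v']\big)=2\langle v,v'\rangle^2/d,\qquad M[v,v]:=\langle v,Mv\rangle .
$$
We use the following consequence of Wigner's theorem and Gaussian concentration [17, Sections 2.1 and 2.3]. Suppose that the subspace has dimension $N$, and fix an interval and $\varepsilon>0$. The fraction of eigenvalues of $\sqrt{d/N}\,M$ in the interval is within $\varepsilon$ of its mass under the density $\sqrt{4-t^2}/(2\pi)$, except with probability $e^{-c'N^2}$ for large $N$. Here $c'>0$ depends only on the interval and on $\varepsilon$.

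**Proof:** We determine the law of the relevant derivatives, find a good subspace at one point, extend this to all points and last layers, and finally compute the curvature of the loss. Write $q=1-s$, $P=P_z$ and $\nu=\nu(s)$.

**Step 1 (independent matrices):** For a unit vector $w\perp z$, define
$$
H_j=\frac{P\,\nabla^2\tilde g_j\,P}{\nu},\qquad B=\frac{P\big(\nabla^2\mu-(\mathbb ED)\nabla^2\tilde g_k\big)P}{\nu\sqrt{\operatorname{Var}D}},\qquad U=\frac{P\,\nabla^3\tilde g_k[w,\cdot,\cdot]\,P}{\sqrt{d\,\kappa'''(q)}},
$$
with all derivatives taken at $z$. Put $H=H_k$. For a unit vector $\alpha\in\mathbb R^{K+1}$, let $S$ be the compression to $\{z,w\}^\perp$ of
$$
\alpha_UU+\alpha_BB+\sum_{j\ne k}\alpha_jH_j .
$$

Suppose for the moment that the outputs are independent Gaussian fields with covariance exactly $\kappa(\langle z,z'\rangle)$. We claim that $H$ and $S$ are then independent GOE matrices.

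Write $\tilde g_k=\sum_j\sqrt{\pi_j}F_j$, where the $F_j$ are independent homogeneous Gaussian polynomials with covariance $\langle z,z'\rangle^j$. Then $\mu=\sum_jj\sqrt{\pi_j}F_j$. In orthonormal coordinates with $z$ on the first axis, the monomials of $F_j$ have independent coefficients. Second and third derivatives along $z^\perp$ involve different monomials, so they are independent.

Differentiating the covariance shows that $P\nabla^2F_jP$ is $\sqrt{d\,j(j-1)q^{j-2}}$ times a GOE matrix $M_j$. It also shows that $U$ is a GOE matrix on $\{z,w\}^\perp$. Thus
$$
H=\sum_j\sqrt{\mathbb P(D=j)}\,M_j,\qquad B=\sum_j\sqrt{\mathbb P(D=j)}\,\frac{j-\mathbb ED}{\sqrt{\operatorname{Var}D}}\,M_j .
$$
The two coefficient sequences are orthonormal, so $H$ and $B$ are independent GOE matrices. The other outputs are independent of $\tilde g_k$, and the claim follows.

**Step 2 (one point):** Let $H^\circ$ and $S^\circ$ be independent GOE matrices on $z^\perp$ and $\{z,w\}^\perp$, and fix a sign $\epsilon$. Each assertion below fails with probability at most $e^{-c_pd^2}$, where $c_p>0$ depends only on $p$.

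At least $pd/5$ eigenvalues of $\epsilon H^\circ$ lie in $[p,2p]$. In the span of their eigenvectors, choose a subspace orthogonal to $w$ of dimension $N=\lfloor pd/6\rfloor$, using only $H^\circ$. The compression of $S^\circ$ to this subspace is a GOE matrix.

The semicircle law gives mass greater than $0.19$ to $[-2,-1]$. So at least $N/6$ eigenvalues of this compression are at most $-\sqrt{N/d}\le-0.4\sqrt p$. We obtain a subspace of dimension at least $pd/40$ whose unit vectors satisfy
$$
\|H^\circ v\|\le2p,\qquad \epsilon H^\circ[v,v]\ge p,\qquad S^\circ[v,v]\le-0.4\sqrt p. \tag{11}
$$

**Step 3 (all points and last layers):** Condition on hidden layers satisfying Lemma 2(a), and fix $(z,w,\alpha)$. List the independent entries of $H$ and $S$ in orthonormal bases, scaled to have unit variance under the law of Step 1. This list has fewer than $d^2$ entries and is a linear function $\mathcal M(A)$ of the last layer.

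By Lemma 2(a), the matrix $\Sigma=\mathcal M\mathcal M^{\mathsf T}$ satisfies $\|\Sigma-\mathrm{Id}\|\le d^{O(1)}n^{-\gamma}\le d^{-2}$. The vector $Z=\Sigma^{-1/2}\mathcal M(A^0)$ is standard Gaussian, so it defines a pair $(H^\circ,S^\circ)$ as in Step 2. Except with probability $e^{-d^2/2}$, we have $\|Z\|\le2d$. For every $A$, it follows that
$$
\|\mathcal M(A)-Z\|\le2/d+2\|A-A^0\|_F .
$$
Passing from these lists to matrices in Frobenius norm multiplies distances by at most $\sqrt{2/d}$.

Regard $H$ and $S$ as $d\times d$ matrices. By Lemmas 1 and 2(b), they are $d^{O(1)}$-Lipschitz in $(z,w,\alpha)$, uniformly over the permitted $A$. A net of $e^{O(d\log d)}$ parameter values therefore approximates them to within one in Frobenius norm. This number is negligible compared with $e^{c_pd^2}$. With high probability, (11) and the bound on $Z$ hold at every net point, for both signs and every class.

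For arbitrary parameters and any permitted $A$, the matrices belonging to a nearest net point thus satisfy
$$
\|H-H^\circ\|_F^2,\ \|S-S^\circ\|_F^2\ \le\ \Big(\frac{4p^{3/2}\sqrt d}{130}\Big)^2\le\frac{p^3d}{1000}.
$$
Each difference has at most $pd/250$ eigenvalues exceeding $p/2$ in absolute value. Intersect the subspace in (11) with the orthogonal complement of the corresponding eigenvectors, and with $\{z,w\}^\perp$. The resulting subspace has dimension at least $pd/60-2$. Since $p\le1/16$, its unit vectors satisfy
$$
\|Hv\|\le3p,\qquad \epsilon H[v,v]\ge p/2,\qquad S[v,v]\le-\sqrt p/4. \tag{12}
$$

**Step 4 (curvature of the loss):** Take $w=r/\|r\|$, or any unit vector in $z^\perp$ if $r=0$. Let $v$ be a unit vector orthogonal to $z$, $w$, $\bar h$, $\nabla\mu(z)$ and all $\nabla\tilde g_j(z)$. Put $z(t)=z+t\sqrt s\,v$ and
$$
r(t)=\frac{P\big(\nabla\tilde g_k(z(t))-\bar h\big)}{\sqrt s\,\nu},\qquad \xi(t)=\frac{\mu(z(t))}{\nu},\qquad o(t)=\frac{\tilde g(z(t))-\bar y}{\omega s\nu}.
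$$
The projection $P$ is held fixed. At $t=0$, these are the residuals $r,\xi,o$.

Let $V=\nabla\tilde g_k(z(t))-\bar h$. Since $\bar h\perp z(t)$, we have $\langle z(t),V\rangle=\mu(z(t))$ and
$$
\|e(z(t))-\bar h\|^2=\|PV\|^2+\frac{\big(\mu(z(t))-t\sqrt s\,\langle v,V\rangle\big)^2}{q}-\frac{\mu(z(t))^2}{q+t^2s}.
$$
The loss at $z(t)$ therefore equals
$$
\|r(t)\|^2+\xi(t)^2+\|o(t)\|^2-\frac{2t\,\xi(t)\langle v,r(t)\rangle}{q}+\frac{t^2s\,\langle v,r(t)\rangle^2}{q}+\frac{t^2\xi(t)^2}{q(q+t^2s)} .
$$
At $t=0$, we have $r'=Hv$, $\xi'=0$, $o'=0$ and $\langle v,r\rangle=0$. Half the second derivative at zero is the left side of (5). It equals
$$
\Big\|Hv-\frac\xi qv\Big\|^2+\xi\,s(\mathbb ED)\,H[v,v]+\frac{o_k}{\omega}H[v,v]+E[v,v], \tag{13}
$$
where
$$
E=\|r\|\sqrt{\frac{s\kappa'''(q)}{\kappa''(q)}}\;U+\xi\,s\sqrt{\operatorname{Var}D}\;B+\sum_{j\ne k}\frac{o_j}{\omega}H_j .
$$
Let $\alpha$ be the direction of the coefficient vector of $E$, chosen arbitrarily if that vector vanishes. By (7), the norm of this vector is at least $c\,(\|r\|+|\xi|+\|(o_j)_{j\ne k}\|/\omega)$. Choose $\epsilon$ with $\epsilon o_k\le0$.

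Now restrict $v$ to the subspace of (12). The $K+2$ additional orthogonality conditions leave a dimension of at least $pd/100$.

Since $|\xi|\le p$ and $q\ge1/2$, the first two terms of (13) are at most $Cp^2$. The third is at most $-p|o_k|/(2\omega)$. The fourth is at most $-\sqrt p/4$ times the norm of the coefficient vector. Adding these bounds gives (5). ∎

### A.4 The algorithm follows its targets

**Lemma 3.** *There are absolute constants $p_0,c_1,C_1>0$ with the following property. Fix $p\le p_0$, and suppose that $s_0\le s_*$ and $s_I\ge d^{-a}$. Put*
$$
\Gamma=c_1\sqrt p\,\rho\,\nu(\rho^2).
$$
*On the events of Lemma 2 and Theorem 2, let $A$ be any last layer permitted in Theorem 2, and assume that*
$$
\|h^t-e(z_0)\|\le\Gamma,\qquad \|y-\tilde g(z_0)\|\le c_1p\,\rho^2\nu(\rho^2),\qquad |\mu(z_0)|\le C_1p^{3/2}\nu(s_0). \tag{14}
$$
*Then*
$$
\|e(z_I)-h^t\|\le C_1p^{3/2}\sqrt{s_I}\,\nu(s_I),\qquad \|\tilde g(z_I)-y\|\le d^{-m}/2. \tag{15}
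$$

**Proof:** Set $C_1=4(C_0+4)/c_0$ and $p_0=\min\{1/16,C_1^{-2}\}$. We show by induction that
$$
\ell_i:=\mathcal L_i(z_i)\le C_1^2p^3\le p^2 .
$$
For $i=0$, only the last term of (1) is non-zero, and the claim is part of (14).

All steps are orthogonal to $e(z_0)$ and $h^t$, so $h_i\perp z_i$. Theorem 2 therefore applies at $z_i$. Its subspace contains a unit vector that meets the algorithm's constraints, so the minimizer $v_i$ also satisfies (5).

By Lemma 2(b), the derivatives of $\mathcal L_i$ up to order three are $d^{O(1)}$ along the step. Taylor's theorem and the choice of sign give
$$
\mathcal L_i(z_{i+1})\le\ell_i+\delta^2(C_0p^2-c_0X)+d^{O(1)}\delta^3,
$$
where $X$ is evaluated at $z_i$.

Next we update the targets. They change only when $\rho^2\le s_i\le3\rho^2$. In that range, $|\vartheta_{i+1}-\vartheta_i|\le3\delta^2$, and $\nu(s_i)\asymp\nu(\rho^2)$ by (8). By (14), the update increases the loss by at most
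$$
Cc_1\delta^2\Big(\sqrt p\,\|r\|+\frac p\omega\|o\|\Big)+d^{O(1)}\delta^3 .
$$
We choose $c_1$ so that the first term is at most $c_0\delta^2X/2$.

Finally, we replace $s_i$ by $s_{i+1}$. Since $\nu$ grows as $s$ decreases, this multiplies the loss by at most $(1-\delta^2)^{-2}\le1+3\delta^2$.

We have $\delta^2\le a\,d^{-b}\log d$. For large $b$, all remainders together are at most $p^2\delta^2$. Using (4), we obtain
$$
\ell_{i+1}\le\ell_i+\delta^2\Big((C_0+4)p^2-\frac{c_0}2\sqrt{p\,\ell_i}\Big).
$$
If $\ell_i\ge C_1^2p^3/4$, the bracket is not positive. Otherwise, $\ell_{i+1}\le C_1^2p^3$ because $\delta$ is small. This completes the induction.

At the end, $\vartheta_I=1$, so the first bound in (15) follows from (1). By (6), $s\,\nu(s)\le C\sqrt d$. The output error is thus at most $C\omega\sqrt d\le d^{-m}/2$. ∎

### A.5 Theorems 1 and 3

**Proof:**

**Step 1 (starting point):** Fix $p\le p_0$ and $\rho\ge1/L$. Put $s_0=R^2\rho^2$ with $R=C_2p^{-1/3}$, where $C_2\ge2$ is a large absolute constant. Assume that $s_0\le s_*$, and write $q_0=1-s_0$.

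Condition on hidden layers satisfying Lemma 2(a). Then $e(z_0)$ is Gaussian, with covariance $(\kappa'(q_0)+o(1))\,\mathrm{Id}$ on $x^\perp$. By (6), with high probability,
$$
\|e(z_0)\|\le2\sqrt{d\,\kappa'(q_0)}\le CR^{-3/2}\rho\,\nu(\rho^2)\le\Gamma/6. \tag{16}
$$
The last inequality determines $C_2$.

The variables $\mu(z_0)$, $\tilde g(z_0)$, $g(x)$ and $g^\sigma(x)$ are centred Gaussians whose variances are bounded independently of $d$. The last two thresholds in (14) are fixed positive multiples of $\sqrt d$. Both conditions therefore hold with high probability for $y=g(x)$ and for $y=g^\sigma(x)$, even with the thresholds halved.

Thus (14) holds simultaneously for all classes and all $h^t\perp x$ with $\|h^t\|\le\Gamma/2$.

**Step 2 (Theorem 1):** Take $p=p_0$, $\rho=1/L$, $s_I=d^{-a}$ and $L_0=R/\sqrt{s_*}$. By (6), $\Gamma\asymp\sqrt d$. Choose an absolute $\lambda$ with $\lambda\sqrt d\le\Gamma/2$.

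By (15) and (6),
$$
\|e(z_I)-h^t\|\le C\sqrt{dL}\;d^{-a/4}\le d^{-m}/2 .
$$
Lemma 2(c) transfers this bound, and the bound on the output, to the relu network at $x_{adv}$. Finally, (2) gives $\|x_{adv}-x\|\le\sqrt2R/L$.

**Step 3 (Theorem 3):** Take $\rho=\max\{\sigma,1/L\}$, $s_I=\sigma^2$, $y=g^\sigma(x)$ and $h^t=\Gamma u/2$. Then $e(z_I)=h^\sigma(x_{adv})$ and $\tilde g(z_I)=g^\sigma(x_{adv})$.

By (6), $\sigma\,\nu(\sigma^2)\le C\rho\,\nu(\rho^2)$. So (15) gives the required output bound, as well as
$$
\|h^\sigma(x_{adv})-h^t\|\le Cp\,\|h^t\| .
$$
Let $p$ be a sufficiently small absolute multiple of $\eta$. The normalized explanation is then within $\eta$ of $u$. The hypothesis $\rho\le c\,\eta^{1/3}$ ensures that $s_0\le s_*$, and (2) bounds the perturbation by $C\eta^{-1/3}\rho$. ∎

### A.6 Theorem 4

**Proof:** We use the parameters of Theorem 1. Lemma 3 already holds uniformly over the permitted last layers if $c\le p_0^{3/2}/130$. It remains to verify (14) for most inputs. Each network quantity in (14) is linear in $A$, so we treat $A^0$ and $\Delta=A-A^0$ separately.

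**Step 1 (the initial weights):** For each fixed $x$, Step 1 of Section A.5 shows that, with high probability, the contribution of $A^0$ satisfies (16) and the last two conditions of (14) with halved thresholds. By Fubini's theorem and Markov's inequality, with high probability this holds for all but a fraction $1/200$ of the inputs.

Since $\kappa'(0)\le\kappa'(q_0)$, the argument for (16) also shows that the contribution of $A^0$ to $b_k$ has norm at most $\Gamma/6$.

**Step 2 (an operator bound):** Let $\psi(t)=\sum_{j\ge1}\psi_jt^j$ with $\psi_j\ge0$. We claim that the integral operator with kernel $\psi(\langle x,x'\rangle)$, under the uniform measure on the sphere, has norm at most $\psi(1)/d$.

The operator is positive semidefinite and has trace $\psi(1)$. It acts as a scalar on each space of spherical harmonics, and each such space of positive degree has dimension at least $d$. Its eigenvalue on the constants is $\sum_j\psi_j\,\mathbb E\langle x,x'\rangle^j\le\psi(1)/d$. This proves the claim.

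**Step 3 (the change of weights):** First consider the exact feature map $z\mapsto(\sqrt{\pi_j}\,z^{\otimes j})_j$ of $\kappa$. A unit weight vector gives a function
$$
F(z)=\sum_j\sqrt{\pi_j}\,\langle T_j,z^{\otimes j}\rangle,
$$
with symmetric tensors satisfying $\sum_j\|T_j\|_F^2\le1$. For uniform $x$ and $z_0=\sqrt{q_0}\,x$, Step 2 gives
$$
\begin{aligned}
\mathbb E\,|F(x)-F(z_0)|^2&\le\frac1d\sum_{j\ge1}\pi_j(1-q_0^{j/2})^2\le\frac1d,\\
\mathbb E\,\langle z_0,\nabla F(z_0)\rangle^2&\le\frac1d\sum_{j\ge1}j^2\pi_jq_0^j\le\frac{CL^2}d,\\
\mathbb E\,\|\nabla F(z_0)-\nabla F(0)\|^2&\le\frac1d\sum_{j\ge2}j^2\pi_jq_0^{j-1}\le\frac{CL^2}d .
\end{aligned}
$$
For the third line, apply Step 2 to each coordinate of the gradient, and sum the squared norms of the corresponding slices of the $T_j$. The final bounds in the last two lines follow from (6).

Each line bounds the squared norm of a linear map from weights to functions on the sphere. That squared norm equals the norm of the integral operator with the associated scalar or matrix kernel. By Lemma 2(a), passing to the features $\tilde u_L$ changes it by at most $d^{O(1)}n^{-\gamma}$. The three bounds therefore hold for the finite network, up to a factor of two.

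**Step 4 (conclusion):** Sum these bounds over the rows of $\Delta$, using $\|\Delta\|_F\le cd/L$. The three mean squares are at most
$$
Cc^2d/L^2,\qquad Cc^2d,\qquad Cc^2d .
$$
The squared thresholds in (14) for the output, for $\mu$ and for the explanation have orders $d/L^2$, $dL^2$ and $d$, respectively.

Choose the absolute constant $c$ sufficiently small. By Markov's inequality, outside a fraction $1/200$ of the inputs, $\Delta$ contributes at most half of each of the last two thresholds in (14), and at most $\Gamma/6$ to $\|\nabla\tilde g_k(z_0)-b_k\|$. This holds for all classes at once.

Together with Step 1, at least $99\%$ of the inputs satisfy the last two conditions of (14) and
$$
\|e(z_0)-P_xb_k\|\le\Gamma/6+\Gamma/6+\Gamma/6=\Gamma/2 .
$$
Since $\lambda\sqrt d\le\Gamma/2$, the first condition holds for every target in the theorem. Lemma 3, Lemma 2(c) and (2) now give (3), as in Step 2 of Section A.5. ∎
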